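# Minimax Density Deconvolution from Panel Data with Many Replicates and Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the model $Y_{ij}=X_i+\epsilon_{ij}$, in which $n$ individuals are each measured $m\ge3$ times. The density of $X$ has Sobolev smoothness $s$. The noise is centred with finite variance, its characteristic function has exact order $|k|^{-\delta}$, and the derivative of that function has at most this order. We study the minimax mean integrated squared error as a function of both $n$ and $m$. For known noise with $\delta>3/2$ satisfying a chi-square regularity condition, we determine it up to constants. Until averaging of the replicates takes over, the effective sample size is $nm^{3/2}$, which exceeds the number of observations. For unknown, possibly asymmetric noise with $\delta\ge2$, two further effective sample sizes appear, $nm^{5/2}$ and $nm^{7/2}$. Our bounds then match up to constants for all $n,m\ge3$ if $s>\delta-3/2$. For smaller $s$ they match away from the curve $n=m^{2\delta-5/2}$, and up to a logarithmic factor near it.

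## Keywords

Additive Noise, Density Estimation, Panel Data, Unknown Error Distribution, Minimax Rate

## 1. Introduction

A quantity that cannot be measured exactly can often be measured repeatedly. This leads to the model

$$Y_{ij}=X_i+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m,$$

where the $X_i$ have density $f$, the $\epsilon_{ij}$ have density $g$, and all these variables are independent. For $m=1$ and known noise of order $\delta$, the optimal rate for estimating $f$ is $n^{-2s/(2s+2\delta+1)}$ (Carroll and Hall [1], Fan [2], Pensky and Vidakovic [3]).

Hosseinioun [4] studies whether this rate survives when the observations are mixing. That paper also stresses that $g$ is seldom known (see Meister [5]) and points to panel data as a remedy, although its estimator uses $g$. The two issues meet in the model above. A panel is a dependent sequence whose signal is constant on blocks of length $m$, and this dependence is what allows the noise to be learned. We ask how much it is worth.

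For a fixed number of replicates, identification goes back to Kotlarski [6]. Estimators were given by Horowitz and Markatou [7], Li and Vuong [8] and Neumann [9]. Delaigle, Hall and Meister [10] recover the known-noise performance for symmetric noise and a sufficiently smooth signal. Comte and Kappus [11] obtain polynomial upper bounds without symmetry, when the characteristic function of $X$ has no zeros. Capitao-Miniconi, Gassiat and Lehéricy [12] obtain a logarithmic minimax rate for bounded signals and nearly arbitrary noise.

A separate literature lets $m$ grow, averages the replicates and corrects the bias; see Okui and Yanagi [13] and Jochmans and Weidner [14]. Maillet and Szymanski [15] treat a related problem for diffusions. We know of no minimax theory joining these two settings, even for known noise.

We provide one for ordinary smooth noise, under the conditions listed in the abstract and stated precisely in Section 3. It shows that averaging can lose a power of $n$. It also gives the number of replicates needed to estimate $f$ as well as if $g$ were known. For $\delta=2$ and $s=1$, this number is of order $n^{2/11}$.

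Several of our tools have precedents. Chaining phase differences along the frequency axis is the idea of Knox and Thompson [16]. Solving local synchronization problems and joining the solutions appears in Chen, Kamath, Suh and Tse [17]. Divergences are expanded in shift-invariant moments by Bandeira, Niles-Weed and Rigollet [18]. One lower bound uses the information-percolation method of Polyanskiy and Wu [19] and Abbe and Boix-Adserà [20], with the channel comparison of Makur and Polyanskiy [21]. The new ingredient that connects these methods to the panel likelihood, uniformly in $m$, is Lemma 5.1.

Section 2 describes the assumptions and the estimator. Section 3 states the main theorems, Section 4 gives three applications, and Section 5 contains the proofs.

## 2. Estimation Procedure

Write $\tilde u(k)=\int e^{ikx}u(x)\,dx$. For $s>0$, let $\mathcal F$ be the set of densities with

$$\int|\tilde f(k)|^2(1+k^2)^s\,dk\le M.$$

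For $\delta>3/2$, let $\mathcal G$ be the set of densities with mean zero, variance at most $L$, and

$$|\tilde g(k)|\ge L^{-1}(1+|k|)^{-\delta},\qquad |\tilde g(k)|+|\tilde g'(k)|\le L(1+|k|)^{-\delta}.\tag{1}$$

These densities are uniformly bounded. Examples are the Laplace density ($\delta=2$) and the centred Gamma density of shape $\delta$. Throughout, $n,m\ge3$ and $\lambda=\sqrt m$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or $m$.

Five frequencies govern the problem:

$$K_0=n^{\frac1{2s+1}},\qquad K_G=\sqrt{m\log(e+nm^{-s-1/2})},$$

$$K_1=(nm^{3/2})^{\frac1{2s+2\delta+1}},\qquad K_2=(nm^{5/2})^{\frac1{4\delta}},\qquad K_3=(nm^{7/2})^{\frac1{4\delta+1}}.$$

For known and unknown noise respectively, put

$$K_{\rm kn}=K_0\wedge(K_G\vee K_1),\qquad K_{\rm un}=K_0\wedge\big(K_G\vee\min(K_1,K_2,K_3)\big).\tag{2}$$

We first describe the estimator for unknown noise. From the replicates of an individual, form three disjoint groups of size $m'=\lfloor m/3\rfloor$, with means $Z_1,Z_2,Z$. Let $U(t)$ and $V(t)$ be the empirical characteristic functions of the first two groups. Also form three disjoint subsamples of $\lfloor n/3\rfloor$ individuals, and write $\mathbb P_1,\mathbb P_2,\mathbb P_3$ for averages over them.

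**Step 1: the averaged noise.** The noise in $Z$ has characteristic function $w(u)=\tilde g(u/m')^{m'}$. By (1) and the variance bound, $|w(u)|\ge e^{-C_0u^2/m}$ for a constant $C_0=C_0(\delta,L)$. Compute

$$\int_0^u\frac{i\,\mathbb P_1[(Z_1-Z)e^{it(Z_1-Z_2)}]}{\max\{\mathbb P_1\cos (t(Z_1-Z_2)),\ e^{-2C_0t^2/m}\}}\,dt,$$

clip its real part to $[-C_0u^2/m,0]$, and exponentiate. Call the result $\hat w(u)$, and set

$$\hat\varphi_0(k)=\mathbb P_3e^{ikZ}/\hat w(k).$$

**Step 2: local filters.** Let $\tau=c_0\lambda$ with $c_0$ small. For $b\ge1$, put

$$I_b=[b\tau,(b+1)\tau),\qquad \gamma_b^2=\int_{I_b}|\tilde g|^2.$$

Let $\underline\gamma_b\asymp\gamma_b$ be the lower bound for $\gamma_b$ supplied by (1).

On $I_b$, the functions $(1+b\tau)^\delta\tilde g$ are uniformly Lipschitz, with modulus bounded above and below. Hence there is a set $\mathcal N_b$ of at most $e^{C\lambda}$ unit vectors of $L_2(I_b)$ such that, for each $g\in\mathcal G$, some $h\in\mathcal N_b$ satisfies $|\int h\tilde g|^2\ge0.9\gamma_b^2$. Define

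$$U[h]=\int h(t)U(t)e^{-itZ}dt,$$

and $V[h]$ likewise. Let $h_b$ maximize $\operatorname{Re}\mathbb P_2(U[h]\overline{V[h]})$ over $\mathcal N_b$.

**Step 3: the gains.** To estimate $G_b=\int h_b\tilde g$, define

$$A_b(k)=\mathbb P_3\int h_b(t)U(t)\frac{e^{i(k-t)Z}}{\hat w(k-t)}\,dt,$$

$$B_{b,b'}=\mathbb P_3\iint h_b(t)\overline{h_{b'}(t')}\,U(t)\overline{V(t')}\,\frac{e^{i(t'-t)Z}}{\hat w(t'-t)}\,dt\,dt'.$$

With $w$ in place of $\hat w$, their means given the filters would be $\tilde f(k)G_b$ and $G_b\overline{G_{b'}}$. We therefore set

$$\hat G_b=\max\big(|B_{b,b}|,\underline\gamma_b^2/2\big)^{1/2}\exp\Big(i\arg A_1(0)+i\sum_{j=1}^{b-1}\arg B_{j+1,j}\Big).$$

**Step 4: inversion.** If $\min(K_1,K_2,K_3)\le K_G$, take $\hat\varphi=\hat\varphi_0$. Otherwise take $\hat\varphi=\hat\varphi_0$ on $[0,\tau)$ and $\hat\varphi=A_b/\hat G_b$ on $I_b$, extended by conjugation to negative frequencies. With $K=K_{\rm un}$ and a small constant $c_1$, put

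$$\hat f(x)=\frac1{2\pi}\int_{|k|\le c_1K}e^{-ikx}\hat\varphi(k)\,dk.\tag{3}$$

When $g$ is known, use $\hat w=w$, $h_b=\overline{\tilde g}\,1_{I_b}/\gamma_b$, $\hat G_b=\gamma_b$ and $K=K_{\rm kn}$, and omit $K_2,K_3$ in Step 4.

The tuning depends on $s,\delta,L$, and Step 2 is an exhaustive search. We make no claim about adaptation or computational efficiency.

## 3. Optimality Results

The minimax risks for known and unknown noise are

$$R_g(n,m)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_2^2,\qquad R(n,m)=\inf_{\hat f}\sup_{f\in\mathcal F,\ g\in\mathcal G}E\|\hat f-f\|_2^2 .$$

We assume that $M$ and $L$ exceed constants depending only on $s$ and $\delta$.

The lower bound for a particular $g$ requires that $g>0$ and that

$$\int\frac{(u*g)^2}{g}\le C\int|\tilde u(k)|^2(1+k^2)^{-\delta}dk\tag{4}$$

for every finite signed measure $u$ on $[-1,1]$. The Laplace density satisfies (4). On $[-1,1]$ this follows from the Plancherel formula. Outside, $u*g=g\int e^{\pm t}u(dt)$, and $e^{\pm t}$ agrees on $[-1,1]$ with a smooth compactly supported function. Section 5.4 gives an example for each $\delta$.

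**Theorem 3.1.** *Let $s>0$ and $\delta>3/2$, and let $g\in\mathcal G$ be positive and satisfy (4). Then, for all $n,m\ge3$,*

$$R_g(n,m)\asymp K_{\rm kn}^{-2s}.$$

*The upper bound holds for every $g\in\mathcal G$.*

**Theorem 3.2.** *Let $s>0$ and $\delta\ge2$. For all $n,m\ge3$,*

$$(K_{\rm un}\log n)^{-2s}\lesssim R(n,m)\lesssim K_{\rm un}^{-2s},$$

*and the estimator (3) attains the upper bound. Moreover,*

$$R(n,m)\asymp K_{\rm un}^{-2s}$$

*in each of the following cases:*

*a) $s>\delta-3/2$, with no further restriction on $n$ and $m$;*

*b) $|\log n/\log m-(2\delta-5/2)|\ge\varepsilon$ for a fixed $\varepsilon>0$, with constants depending on $\varepsilon$.*

Written out, the rate in Theorem 3.2 is

$$n^{-\frac{2s}{2s+1}}+\min\Big\{\big(m\log(e+nm^{-s-\frac12})\big)^{-s},\ (nm^{\frac32})^{-\frac{2s}{2s+2\delta+1}}+(nm^{\frac52})^{-\frac{s}{2\delta}}+(nm^{\frac72})^{-\frac{2s}{4\delta+1}}\Big\}.$$

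Deleting the last two terms gives the rate in Theorem 3.1.

The frequency $K_0$ is the resolution of noise-free data, and $K_G$ is the resolution reached by our deconvolution of the individual means. Using the means to locate the singularities of the noise among the single measurements gives $K_1$. The local shape of $\tilde g$ can be learned up to $K_2$, and its phase can be carried from the origin up to $K_3$.

## 4. Applications

In this section $\delta\ge2$, and $g$ satisfies the assumptions of Theorem 3.1. Comparisons are along arbitrary sequences $(n,m)$.

### 4.1. Application to the Cost of Unknown Noise

**Proposition 4.1.** *If $s\ge\delta$, then $R\asymp R_g$ for all $n,m\ge3$. If $\delta-3/2<s<\delta$, put $\nu=\max(\delta-s,\,2\delta-2s-1)$. Then $R\asymp R_g$ if and only if*

$$m\gtrsim n^{2\nu/(4s+4\delta+2-3\nu)}.$$

### 4.2. Application to the Noise-Free Rate

**Proposition 4.2.** *Each of $R$ and $R_g$ has order $n^{-2s/(2s+1)}$ if and only if $m\gtrsim n^{2/(2s+1)}$.*

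For $\delta=2$ and $s=1$, ignorance of the noise law thus stops mattering at $m\asymp n^{2/11}$. The noise itself stops mattering only at $m\asymp n^{2/3}$.

### 4.3. Application to a Fixed Number of Measurements

**Proposition 4.3.** *Subject to $nm\le N$, the minimum of each of $R$ and $R_g$ has order $N^{-2s/(2s+3)}$. This order is attained with $m\asymp N^{2/(2s+3)}$.*

The best dependent design, even with unknown noise, is therefore polynomially better than $N$ independent observations with known noise.

## 5. Proofs

### 5.1. Upper Bounds in Theorems 3.1 and 3.2

We treat unknown noise. For known noise the same argument applies with the errors in $\hat w,h_b,\hat G_b$ absent. The truncation in (3) costs $O(K^{-2s})$.

**Low frequencies.** The numerator in Step 1 has mean $w'(t)\overline{w(t)}$, because the noise is centred. This mean is $O(m^{-1/2})$, and the variance is $O(1/(nm))$. The empirical cosine has mean $|w(t)|^2$ and variance $O(1/n)$. Minkowski's inequality and the clipping give

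$$|\hat w(u)|^{-1}\le e^{C_0u^2/m},\qquad E\Big|\frac1{\hat w(u)}-\frac1{w(u)}\Big|^2+E|\hat\varphi_0(u)-\tilde f(u)|^2\lesssim \frac{e^{Cu^2/m}}n.\tag{5}$$

In the first case of Step 4, $K=K_0\wedge K_G$. Put $x=nm^{-s-1/2}$. For small $c_1$, the integrated error is $O(K(e+x)^{1/2}/n)$. This is $O(K^{-2s})$: use $K\le K_0$ if $x\le1$, and $K\le K_G$ if $x>1$.

In the second case $K_1>\lambda$, which implies $K_1\le K_0$. Thus $K=\min(K_1,K_2,K_3)$, and the frequencies below $\tau$ contribute $O(K/n)=O(K^{-2s})$. For the other frequencies, set

$$\sigma_b=m\gamma_b^2\asymp\lambda^3(b\lambda)^{-2\delta}\lesssim1,\qquad y_b=n\sigma_b^2\asymp\lambda\Big(\frac{K_2}{b\lambda}\Big)^{4\delta}.$$

By taking $c_1$ small, we can make $y_b/\lambda$ exceed any given constant on all blocks used.

**The filters.** Let $\bar\epsilon=Z-X$, and let $h$ be a unit vector of $L_2(I_b)$. Then

$$E\,U[h]\overline{V[h]}=E\Big|\int h(t)\tilde g(t)e^{-it\bar\epsilon}dt\Big|^2.$$

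This differs from $|\int h\tilde g|^2$ by at most $2\gamma_b^2\tau E|\bar\epsilon|$, which is below $\gamma_b^2/10$ for small $c_0$.

Given $\bar\epsilon$, the variable $U[h]$ is an average of $m'$ independent terms. These are bounded by $\sqrt\tau$, have mean of modulus at most $\gamma_b$, and have variance $O(1)$ by the Plancherel formula. Let $p=2\lceil\lambda\rceil$. Bernstein's inequality gives

$$\|U[h]\|_q\lesssim\gamma_b+\sqrt{q/m}+q\sqrt\lambda/m\lesssim\sqrt{q/m},\qquad 2\le q\le2p.$$

Hence $\|U[h]\overline{V[h]}\|_q\lesssim q/m$ for $q\le p$. Symmetrize and compare even moments with those of Laplace variables. Since $p\lesssim y_b\lesssim n$, this gives

$$\big\|\operatorname{Re}(\mathbb P_2-E)U[h]\overline{V[h]}\big\|_p\lesssim m^{-1}\sqrt{p/n}.$$

If these deviations are at most $\gamma_b^2/10$ throughout $\mathcal N_b$, then $|G_b|^2\ge\gamma_b^2/2$. Markov's inequality and a union bound yield

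$$P(|G_b|^2<\gamma_b^2/2)\le(C\lambda/y_b)^{\lceil\lambda\rceil}\lesssim1/y_b,\tag{6}$$

where the last step uses $C\lambda/y_b\le1/2$.

**The gains.** Condition on the filters. For a kernel $H$ supported in $|t-t'|\le2\tau$, let $B[H]$ be the statistic $B_{b,b'}$ with $H$ in place of $h_b\otimes\overline{h_{b'}}$. The variable $X$ cancels in this statistic. Split the two empirical characteristic functions of the noise into their means and centred parts. The Plancherel formula, the boundedness of $g$ and (5) give

$$nE\Big|B[H]-\iint H(t,t')\tilde g(t)\overline{\tilde g(t')}\Big|^2\lesssim\frac{\|H\|_2^2}{m^2}+\frac{\|H_1\|_2^2+\|H_2\|_2^2}{m}+H_0^2.\tag{7}$$

Here $H_1$ and $H_2$ are the integrals of $|H|$ against $|\tilde g|$ in one variable, and $H_0$ is its integral against $|\tilde g|\otimes|\tilde g|$. The term $H_0^2$ also covers the bias due to $\hat w$. In the same way,

$$E|A_b(k)-\tilde f(k)G_b|^2\lesssim(\gamma_b^2+1/m)/n\lesssim 1/(nm)\tag{8}$$

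for $k\in I_b$, and for $(b,k)=(1,0)$.

Suppose that $|G_j|^2\ge\gamma_j^2/2$ for all $j\le b$. Define

$$\rho_0=\frac{A_1(0)}{G_1}-1,\qquad \rho_j=\frac{B_{j+1,j}}{G_{j+1}\overline{G_j}}-1\quad(1\le j<b).$$

Apply (7) to each kernel $h_{j+1}\otimes\overline{h_j}/(G_{j+1}\overline{G_j})$ and to their sum. The blocks are disjoint, so together with (8) we obtain

$$\sum_{j<b}E|\rho_j|^2+E\Big|\sum_{j<b}\rho_j\Big|^2\lesssim\frac1n\Big(\sum_{j\le b}(\sigma_j^{-2}+\sigma_j^{-1})+b^2\Big)\lesssim\frac b{y_b}.$$

The phase error of $\hat G_b$ is $\alpha=\sum_{j<b}\arg(1+\rho_j)$. Since $|\arg(1+\rho)-\operatorname{Im}\rho|\lesssim|\rho|^2$ for all complex $\rho$,

$$|e^{i\alpha}-1|^2\lesssim\Big|\sum\rho_j\Big|^2+\sum|\rho_j|^2.$$

By (7), the relative mean squared error of the modulus is $O(1/y_b)$.

Whatever the filters are, $|G_b/\hat G_b|\lesssim1$. Summing (6) over $j\le b$ therefore gives the unconditional bound

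$$E|G_b/\hat G_b-1|^2\lesssim b/y_b\asymp(b\lambda/K_3)^{4\delta+1}.$$

With (8), it follows that for $\tau\le k\le c_1K$,

$$E|\hat\varphi(k)-\tilde f(k)|^2\lesssim\frac{k^{2\delta}}{nm^{3/2}}+|\tilde f(k)|^2\frac{k^{4\delta+1}}{nm^{7/2}}.$$

The first term integrates to $O(K^{-2s})$, because $K\le K_1$. The second integrates to $O(K^{-2s}+1/n)$, because $f\in\mathcal F$ and $K\le K_3$. As $K\le K_0$, the upper bounds follow. ∎

### 5.2. A Bound on Likelihood Ratios

Fix an even smooth function $0\le\chi\le1$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $f_0$ be the convolution of $2/(\pi(1+x^2)^2)$ with a Schwartz density whose Fourier transform is supported in $[-1,1]$. Then $f_0\asymp(1+|x|)^{-4}$, and $\tilde f_0$ is $C^2$ with support in $[-1,1]$.

Let $g_0$ be a positive density satisfying (4) with an even weight $\varpi(k)\le(1+k^2)^{-\delta}$ in place of $(1+k^2)^{-\delta}$. Let $Q$ be the law of one individual $(X,Y_1,\dots,Y_m)$ under $(f_0,g_0)$, and let $\|\cdot\|_Q$ be the norm of $L_2(Q)$.

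Consider an integrable real function $h(x,e_1,\dots,e_r)$ whose integral in each $e_j$ is zero. Put

$$T_rh=E_Q\Big[\sum_{|J|=r}\frac{h(X,\epsilon_J)}{f_0(X)\prod_{j\in J}g_0(\epsilon_j)}\ \Big|\ Y\Big],$$

where $J$ runs over subsets of $\{1,\dots,m\}$. The next lemma shows that the data mainly detect combinations of frequencies that balance to within order $\sqrt m$.

**Lemma 5.1.** *Let $r\in\{0,1,2\}$. If $r\ge1$, assume also that $g_0\gtrsim(1+|x|)^{-4}$. Then*

$$\|T_rh\|_Q^2\lesssim m^r\int\omega(\kappa-k_1-\dots-k_r)\sum_{\alpha\in\{0,1,2\}^{r+1}}|\partial^\alpha\tilde h(\kappa,k_1,\dots,k_r)|^2\,d\kappa\,dk.\tag{9}$$

*Here $\omega$ is even and independent of $h$, and*

$$\omega\lesssim1,\qquad \omega(z+t)\lesssim\omega(z)\ \ (|t|\le5),\qquad\int\omega\asymp\lambda,\qquad\int z^2\omega(z)\,dz\lesssim\lambda^3.$$

*There is $\vartheta=\vartheta(\delta)\in(0,1)$ such that, for $z\ge\lambda$,*

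$$\frac1\lambda\int_{|t|>z}\omega\lesssim e^{-cz^2/m}+z^{-6\delta}+m\int_{|k|>\vartheta z}\varpi\lesssim e^{-cz^2/m}+mz^{1-2\delta}.\tag{10}$$

**Proof.** Write the conditional expectation as an integral over $x$. Substitute $x+t$ for $x$, and average $t$ against any probability density $p$ on $[-1,1]$. This gives $T_rh=E_Q[F\mid Y]$, where

$$F=\sum_J\int p(t)H_J(t)\prod_{j\notin J}(1+d_j(t))\,dt,$$

$$H_J(t)=\frac{h(X+t,\epsilon_J-t)}{f_0(X)\prod_{j\in J}g_0(\epsilon_j)},\qquad d_j(t)=\frac{g_0(\epsilon_j-t)}{g_0(\epsilon_j)}-1.$$

It suffices to bound $\|F\|_Q$.

Expand $F$ into the terms $F_{J,A}=\int pH_J\prod_{j\in A}d_j$, with $A\cap J=\emptyset$. Each term is centred in every $\epsilon_j$ with $j\in J\cup A$. Thus terms with different unions $J\cup A$ are orthogonal. A given union arises at most $2^{r+|A|}$ times, so

$$\|F\|_Q^2\le\sum_{J,A}2^{r+|A|}\|F_{J,A}\|_Q^2\lesssim m^r\iint p(t)p(t')\,E[H_J(t)H_J(t')]\,(1+2D(t,t'))^{m-r}dt\,dt',$$

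where $D(t,t')=E\,d_1(t)d_1(t')$ and $J$ is now any fixed set of size $r$.

Let $\gamma(t)=\int(1-\cos kt)\varpi(k)\,dk$. Apply (4), with weight $\varpi$, to finitely supported measures of total mass zero. In the order of positive semidefinite kernels, this gives

$$D(t,t')\preceq C\,[\gamma(t)+\gamma(t')-\gamma(t-t')].$$

Put $\Gamma=2Cm\gamma$. The Schur product theorem and a comparison of power series give

$$(1+2D(t,t'))^{m-r}\preceq e^{\Gamma(t)}e^{\Gamma(t')}e^{-\Gamma(t-t')}.$$

Now $e^{-\Gamma(t)}=Ee^{itS}$ for a symmetric compound Poisson variable $S$ with Lévy density $2Cm\varpi$. Setting $W=pe^\Gamma$ and using the Schur product theorem again,

$$\|F\|_Q^2\lesssim m^rE_S\Big\|\int W(t)e^{itS}H_J(t)\,dt\Big\|_Q^2.\tag{11}$$

Choose $W(t)=a_0\lambda\chi(t)e^{-mt^2}$, with $a_0$ determined by $\int We^{-\Gamma}=1$. Since $\delta>3/2$, we have $\Gamma(t)\lesssim mt^2$, and hence $a_0\asymp1$. The transform $\tilde W$ is the convolution of a Gaussian with a fixed Schwartz function. For $j\le6$, therefore,

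$$|\tilde W^{(j)}(z)|^2\lesssim\omega_0(z):=e^{-cz^2/m}+(1+|z|)^{-6\delta-1}.$$

The integral in (11) multiplies $\tilde h$ by $\tilde W(S-\kappa+\sum k_j)$. The weight $1/f_0$, and the weight $1/g_0$ when $r\ge1$, are $O(1+x^4)$. The Plancherel and Leibniz formulas now give (9) with $\omega(z)=E\omega_0(z+S)$. The first four properties of $\omega$ follow from those of $\omega_0$ and from $ES^2\lesssim m$.

For (10), let $S'$ be the sum of the jumps of $S$ of modulus at most $\vartheta z$. Then $P(S\ne S')\lesssim m\int_{|k|>\vartheta z}\varpi$. For $u>0$, splitting the Lévy integral at $|k|=1/u$ gives

$$\log Ee^{uS'}\le C_1mu^2+Ce^{\vartheta uz}mu^{2\delta-1}.$$

Take $u=\min\{z/(4C_1m),\ 24\delta\log(e+z)/z\}$, and fix $\vartheta$ with $24\delta\vartheta<2\delta-3$. The last term is then bounded, because $m\le z^2$. Consequently

$$P(|S'|>z/2)\lesssim e^{-uz/4}\lesssim e^{-cz^2/m}+z^{-6\delta}.$$

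Adding the tail of $\omega_0$ beyond $z/2$ proves (10). ∎

### 5.3. Lower Bound in Theorem 3.1

Take $g_0=g$. Let $\psi$ be a Schwartz Meyer wavelet [22], so that $\tilde\psi$ is supported in $2\le|k|\le9$. For an integer $K\ge1$ and $a=cK^{-s}$, define

$$f_\theta(x)=f_0(x)+a\sum_{j=0}^{K-1}\theta_j\psi(Kx-j),\qquad\theta\in\{-1,1\}^K.$$

For small $c$, these densities belong to $\mathcal F$ and exceed $f_0/2$. Their likelihood ratios with respect to $Q$ therefore exceed $1/2$.

Changing one sign changes $f_\theta$ by a function $u$ with $\|u\|_2^2=4a^2/K$. The transform $\tilde u$ and its first two derivatives are $O(a/K)$ and are supported in $2K\le|k|\le9K$. By Lemma 5.1 with $r=0$, the chi-square divergence between the two laws of one individual is $O(a^2/K)$. If $K\ge\lambda$, it is at most

$$Ca^2K^{-1}\big(e^{-cK^2/m}+m^{3/2}K^{-2\delta}\big).$$

The divergence is thus $O(1/n)$ both for $K=\lceil K_0\rceil$ and for $K=\lceil A(K_G\vee K_1)\rceil$ with $A$ large. Assouad's lemma [23] gives a risk of order at least $a^2$ in both cases. ∎

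### 5.4. A Family of Noise Densities

Define $g_*$ by

$$\tilde g_*(k)=\tfrac12(1+k^2)^{-\delta/2}+\tfrac12(1+|k|)e^{-|k|}.$$

This is the equal mixture of a symmetrized Gamma density and $2/(\pi(1+x^2)^2)$. Thus $g_*\in\mathcal G$ and $g_*\asymp(1+|x|)^{-4}$.

It also satisfies (4). With $\varpi=(1+k^2)^{-\delta}$, the Plancherel formula gives

$$\int\frac{(u*g_*)^2}{g_*}\lesssim\sum_{j\le2}\int|\tilde u^{(j)}|^2\varpi\lesssim\int|\tilde u|^2\varpi.\tag{12}$$

For the last step, $\tilde u^{(j)}$ is the convolution of $\tilde u$ with a fixed Schwartz function, because $u$ is supported in $[-1,1]$. Also, $\varpi(k)/\varpi(k')$ is bounded by a polynomial in $|k-k'|$.

From now on $\delta\ge2$. Let $K$ be a sufficiently large multiple of 16 such that

$$K^2\ge C_2\,m\log K,\qquad n\le K^{4\delta+1},\tag{13}$$

where $C_2$ is a large constant.

Call a smooth function $\Theta$ with values in the unit circle *admissible* if its first four derivatives are bounded by a fixed constant and, for some $\beta\in\{\pm1,\pm i\}$,

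$$\Theta=1\text{ on }[0,K/8],\quad\Theta=\beta\text{ on }[3K/8,K/2],\quad\Theta(-k)=\overline{\Theta(k)},\quad\Theta(k+K)=\beta^2\Theta(k).$$

The derivative bound is an absolute constant, large enough for the constructions in Section 5.5. Define

$$\tilde g_\Theta=\tilde g_*\Theta,\qquad f_\Theta(x)=f_0(x)\big(1+\beta^2K^{-s}\cos Kx\big).$$

Then $f_\Theta\in\mathcal F$ and $\tilde f_\Theta=\tilde f_1\overline\Theta$, where the subscript $1$ refers to $\Theta\equiv1$. The two possible signal densities have squared distance of order $K^{-2s}$.

For the reference law $Q$, put $K'=\vartheta K/40$ and $\tilde g_0(k)=\tilde g_*(k)\chi(k/K')$. Let $\eta_\Theta=g_\Theta-g_0$. Then $\tilde\eta_\Theta=\tilde\eta_1\Theta$ vanishes near zero, and it and its first four derivatives are $O((K+|k|)^{-\delta})$. Hence

$$|\eta_\Theta(x)|\lesssim K^{1-\delta}(1+|x|)^{-4},\qquad\int\eta_\Theta(x)^2(1+x^4)\,dx\lesssim K^{1-2\delta}.\tag{14}$$

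So $g_0$ and $g_\Theta$ are densities comparable to $g_*$, and $g_\Theta\in\mathcal G$. The argument for (12) applies to $g_0$ with

$$\varpi(k)=(1+k^2)^{-\delta}\big(1+(|k|-K')_+\big)^{-6\delta}.$$

By (10) and (13), the corresponding $\omega$ satisfies

$$\int_{|z|>K/20}\omega\lesssim\lambda K^{-6\delta}.\tag{15}$$

Let $\Lambda_\Theta$ be the likelihood ratio of $(Y_1,\dots,Y_m)$ under $(f_\Theta,g_\Theta)$ with respect to $Q$.

**Lemma 5.2.** *Let $\mu$ be a finitely supported signed measure on admissible functions, with total mass zero and total variation norm $\|\mu\|$. Then*

$$\Big\|\int\Lambda_\Theta\,d\mu\Big\|_Q^2\lesssim\frac{m^2}{K^{4\delta}}\int_0^{K/2}\!\!\int_{|k'-k|\le K/16}\!\!\omega(k-k')\sum_{j,l\le2}\Big|\int\Theta^{(j)}(k)\overline{\Theta^{(l)}(k')}\,d\mu\Big|^2dk'dk+\frac{m^3\|\mu\|^2}{K^{6\delta-3}}.\tag{16}$$

*The same bound holds for modified likelihood ratios $\Lambda^\sharp_\Theta\ge1/5$. The modification changes the law of all $n$ individuals by $o(1)$ in total variation as $K\to\infty$, uniformly under (13).*

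**Proof.** Put $\xi_j=\eta_\Theta(\epsilon_j)/g_0(\epsilon_j)$. Under $Q$, these variables are independent and centred. Expanding the product gives

$$\Lambda_\Theta=E_Q\Big[\frac{f_\Theta(X)}{f_0(X)}\prod_j(1+\xi_j)\ \Big|\ Y\Big]=\sum_{r=0}^mT_r(f_\Theta\otimes\eta_\Theta^{\otimes r}).$$

Before conditioning, the terms are orthogonal. By (14), the sum over $r\ge3$ has squared norm $O((mK^{1-2\delta})^3)$. This accounts for the last term of (16).

For $r\le2$, apply Lemma 5.1 to $\int f_\Theta\otimes\eta_\Theta^{\otimes r}d\mu$. Its Fourier transform is

$$\tilde f_1(\kappa)\prod_{j\le r}\tilde\eta_1(k_j)\ \int\overline{\Theta(\kappa)}\prod_{j\le r}\Theta(k_j)\,d\mu.$$

Here $\kappa$ lies within distance one of some $\kappa_0\in\{0,\pm K\}$, and $\Theta$ is constant there. By (15), the region $|\kappa_0-\sum k_j|>K/16$ contributes $O(\lambda K^{-6\delta}\|\mu\|^2)$.

In the remaining region, the product of phases equals one if $r\le1$, so its integral against $\mu$ vanishes. If $r=2$, the product equals $\Theta(k)\overline{\Theta(k')}$, with $k=k_1$ and $k'=\kappa_0-k_2$. The other factors and their derivatives have squared modulus $O(K^{-2\delta}(K+|k|)^{-2\delta})$. The expression $\Theta(k)\overline{\Theta(k')}$ is unchanged when both arguments are shifted by $K$, and is conjugated when both change sign. Folding $k$ onto $[0,K/2]$ proves (16).

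For the last assertion, (13) and (14) give $|\xi_j|\lesssim1/K$ and $mE\xi_j^2\lesssim1/K$. A Taylor expansion then gives $E_Q\prod_j(1+\xi_j)^{-\sqrt K}\lesssim1$. Since $f_\Theta\ge f_0/2$, the inequalities of Jensen and Markov yield

$$Q(\Lambda_\Theta<1/4)\lesssim2^{-\sqrt K}.$$

Let $\Lambda_\Theta^\sharp$ be $\max(\Lambda_\Theta,1/4)$, normalized to have mean one. Then $\Lambda^\sharp_\Theta\ge1/5$ and $\|\Lambda^\sharp_\Theta-\Lambda_\Theta\|_Q\lesssim2^{-\sqrt K/2}$. This error is absorbed in (16), and it remains $o(1)$ after multiplication by $n\le K^{4\delta+1}$. ∎

### 5.5. Lower Bound in Theorem 3.2

Theorem 3.1, applied to $g_*$, gives $R\gtrsim K_{\rm kn}^{-2s}$. This suffices if $K_1\le K_G$.

Assume therefore that $K_1>K_G$. Then

$$n>m^{s+\delta-1},\qquad K_G^2\asymp m\log n.\tag{17}$$

Since $K_{\rm un}=\min(K_{\rm kn},K_G\vee K_2,K_G\vee K_3)$, we can treat $K_2$ and $K_3$ separately. For $j=2,3$, take

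$$K=16\lceil A(K_G\vee K_j)\rceil,$$

with $A$ a large constant. By (17), $\log K\lesssim\log A+\log n$, so (13) holds. We work with the ratios $\Lambda^\sharp_\Theta$. To obtain $R\gtrsim K^{-2s}$, it is enough to show that every test of $\beta^2=1$ against $\beta^2=-1$ has error probability bounded away from zero.

**The frequency $K_3$.** Compare $\Theta\equiv1$ with an admissible function whose argument rises from $0$ to $\pi/2$ on $[K/8,3K/8]$, with derivatives of size $O(1/K)$. Let $\mu$ be the difference of the two point masses. The sum over $j,l$ in (16) is $O((1+|k-k'|^2)/K^2)$. The chi-square divergence for one individual is therefore at most a constant times

$$m^2K^{-4\delta}\cdot K\cdot\lambda^3K^{-2}+m^3K^{3-6\delta}\lesssim m^{7/2}K^{-4\delta-1},$$

where we used $\delta\ge2$. This is $O(A^{-4\delta-1}/n)$. Hence $R\gtrsim(K_G\vee K_3)^{-2s}$.

**The frequency $K_2$.** We use a random $\Theta$. Let $\beta$, and $\theta_v$ for the integers $K/8<v<3K/8$, be independent and uniform on $\{\pm1,\pm i\}$. For the other integers in $[-K/16,9K/16]$, put $\theta_v=1$ if $v\le K/8$ and $\theta_v=\beta$ if $v\ge3K/8$. Interpolate by

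$$\Theta(v+t)=\theta_v\exp\big(i\,\iota(t)\arg(\theta_{v+1}/\theta_v)\big),\qquad0\le t\le1,$$

where $\iota$ is a fixed smooth function equal to zero near $0$ and to one near $1$. Extend $\Theta$ by the symmetry rules. It is admissible.

*Comparison with an erasure experiment.* Associate with a pair of unit cells $[v,v+1]$, $[v',v'+1]$ the *link* $e=\{v,v+1,v',v'+1\}$. On this pair of cells, $\Theta^{(j)}(k)\overline{\Theta^{(l)}(k')}$ is a bounded function of the ratios between the phases in $e$.

Consider an observation $O$ that does exactly one of the following, the choice being independent of $\Theta$:

- With probability $p_e=Cm^2K^{-4\delta}\omega(v-v')$, it displays the link $e$ and these ratios.
- With probability $p_*=Cm^3K^{3-6\delta}$, it displays all of $\Theta$.
- Otherwise it displays nothing.

This is well defined for large $K$, since $\sum_ep_e+p_*\lesssim K^{6-4\delta}$.

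Let $\pi,\pi'$ be any two distributions on the finite set of possible $\Theta$. Let $\pi_e,\pi'_e$ be the induced laws of the ratios in $e$. Chi-square divergence dominates the squared total variation norm. So (16) and $\Lambda^\sharp_\Theta\ge1/5$ give, for $C$ large enough,

$$\chi^2(P^Y_\pi\|P^Y_{\pi'})\le\sum_ep_e\,\chi^2(\pi_e\|\pi'_e)+p_*\,\chi^2(\pi\|\pi')=\chi^2(P^O_\pi\|P^O_{\pi'}).$$

The identity

$$\mathrm{KL}(P\|P')=\int_0^1\chi^2\big(P\,\|\,(1-t)P+tP'\big)\frac{dt}t$$

gives the same comparison for Kullback–Leibler divergence.

Now replace the $n$ individuals, one at a time, by conditionally independent copies $O_1,\dots,O_n$ of $O$. At each step, apply the comparison with $\pi'$ the law of $\Theta$ given the other $n-1$ observations, and $\pi$ its law given these observations and $\beta$. The chain rule for mutual information gives

$$I(\beta;\text{data})\le I(\beta;O_1,\dots,O_n).\tag{18}$$

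*Percolation.* Let $\mathcal E$ be the event that some $O_i$ displays everything, or that a chain of displayed links joins $\{v\le K/8\}$ to $\{v\ge3K/8\}$.

Outside $\mathcal E$, multiply by $i$ every phase connected to the second set. This preserves the prior and all displayed ratios, and it replaces $\beta$ by $i\beta$. Thus $\beta$ is conditionally uniform outside $\mathcal E$, and the right side of (18) is at most $P(\mathcal E)\log4$.

Put

$$\zeta=nm^{5/2}K^{-4\delta}\le A^{-4\delta}.$$

Then $np_*\lesssim\zeta\lambda K^{3-2\delta}\le\zeta$. For distinct integers $v,v'$,

$$n\sum_{e\ni v,v'}p_e\le C\zeta\,q(v'-v),$$

where $q$ is the probability distribution on $\mathbb Z$ proportional to $\omega(z)+\lambda1_{|z|=1}$. By (10), the $q$-probability of a step of length at least $z>0$ is $O(e^{-cz^2/m}+mz^{1-2\delta})$.

Any $r$ distinct links are all displayed with probability at most $\prod(np_e)$. A shortest joining chain uses distinct links and has at most $K$ possible starting points. If it has $r$ steps, one of them has length at least $K/(4r)$. For small $\zeta$, it follows that

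$$P(\mathcal E)\lesssim\zeta+K\sum_{r\ge1}r(C\zeta)^r\Big(e^{-cK^2/(r^2m)}+m(K/r)^{1-2\delta}\Big)\lesssim\zeta+K\sum_{r\ge1}r(C\zeta)^re^{-cK^2/(r^2m)},\tag{19}$$

where we used $mK^{2-2\delta}\le1$.

The last term of (19) is $O(1/K)$ under either of two conditions:

(i) $C\zeta\le e^{-1}$ and $K^2\ge C_3m\log^3K$, with $C_3$ large. Here we split the sum at $r=3\log K$.

(ii) $C\zeta\le K^{-\varepsilon'}$ and $K^2\ge C_3m\log K$, with $C_3=C_3(\varepsilon')$ large. Here we split the sum at $r=3/\varepsilon'$.

*Conclusion.* If $n\ge m^{2\delta-5/2+\varepsilon}$, then $K_2/\lambda$ exceeds a positive power of $n$, so (i) holds for large $A$. By (17), this covers case a).

If $n\le m^{2\delta-5/2-\varepsilon}$, then $\zeta\le A^{-4\delta}m^{-\varepsilon}$ and $K\lesssim Am^C$. So (ii) holds for a fixed $\varepsilon'>0$ and large $A$. This completes case b).

For arbitrary $(n,m)$ satisfying (17), use instead $K=16\lceil A(K_G\vee K_2)\log n\rceil$. This choice satisfies (13) and (i).

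In each case, $I(\beta;\text{data})$ can be made arbitrarily small by increasing $A$. By Pinsker's inequality, the laws of the data given $\beta^2=1$ and given $\beta^2=-1$ are then close in total variation. Hence $R\gtrsim K^{-2s}$, and Theorem 3.2 is proved. ∎

### 5.6. Proofs of the Propositions

**Proof of Proposition 4.1.** We have

$$(K_2/K_1)^{4\delta}=mK_1^{2s+1-2\delta},\qquad(K_3/K_1)^{4\delta+1}=m^2K_1^{2s-2\delta}.$$

If $s\ge\delta$, both ratios are at least one. Otherwise, $\min(K_2,K_3)\gtrsim K_1$ exactly when $m\gtrsim K_1^\nu$. This is the stated condition, and it implies $K_{\rm un}\asymp K_{\rm kn}$.

Conversely, suppose that $m/K_1^\nu\to0$ along a subsequence. Since $\nu<2$ and $\log n\lesssim\log K_1$, we have $K_G=o(K_1)$. Hence eventually $K_{\rm kn}=K_1$, while $K_{\rm un}=o(K_1)$. Theorems 3.1 and 3.2 a) give $R/R_g\to\infty$. ∎

**Proof of Proposition 4.2.** If $\lambda\gtrsim K_0$, both frequencies in (2) have order $K_0$. Conversely, both risks are at least of order $K_{\rm kn}^{-2s}$, so the noise-free rate requires $K_G\vee K_1\gtrsim K_0$. The bound $K_1\gtrsim K_0$ implies $\lambda^3\gtrsim K_0^{2\delta}$. The bound $K_G\gtrsim K_0$ implies $(K_0/\lambda)^2\lesssim\log(e+K_0/\lambda)$. Either one forces $\lambda\gtrsim K_0$. ∎

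**Proof of Proposition 4.3.** Put $k=N^{1/(2s+3)}$. If $m\ge k^2$, then $K_0\le k$. If $m\le k^2$, then

$$K_G^2\le m\log\big(e+(k^2/m)^{s+3/2}\big)\lesssim k^2,\qquad K_1^{2s+2\delta+1}\le k^{2s+4}.$$

Thus $K_{\rm kn}\lesssim k$ for every design, which gives the lower bounds. The choice $m\asymp k^2$, $n\asymp k^{2s+1}$ gives $K_{\rm un}\asymp K_{\rm kn}\asymp k$. ∎
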